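\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Counting Orthogonal Sampling Sets: An Almost Sure Form of Fuglede's Conjecture in Finite Abelian Groups of Bounded Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subset of a finite abelian group of order $N$ is an orthogonal sampling set, or spectral set, if it indexes the rows of a submatrix of the Fourier matrix that is unitary up to scaling. Siripuram, Wu and Osgood counted these sets in cyclic groups of prime power order. We count them asymptotically in all groups of bounded rank. As $d\to\infty$, uniformly in $N$, at most $2^{-d/2+o(d)}(N/d)^d$ sets of size $d$ are spectral or tile without being a system of coset representatives of a subgroup. This rate is sharp. Hence, when $d$ is a large divisor of $N$, all but an exponentially small proportion of the spectral sets of size $d$ tile, and conversely, although Fuglede's conjecture fails in both directions already in rank two. For spectral sets we obtain an exponential bound in groups of any rank, provided $d\ge C\log^2N$. For $\Z_N$ and divisors $d\ge N^{\varepsilon}$, we show that almost every $d\times d$ unitary submatrix is the $d$-point Fourier matrix up to permutations and phases. One tool is a sharp inequality: $n$ distinct lines in $\C^d$ contain at most $(n/d)^{d/2}$ orthogonal bases.
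\end{abstract}

\begin{IEEEkeywords}
Discrete Fourier transforms, Interpolation, Spectral sets, Tiling, Maximum cliques
\end{IEEEkeywords}

\section{Introduction}

This paper is about the following question.
\begin{itemize}
\item How many sets of $d$ rows of the discrete Fourier transform support a $d\times d$ unitary submatrix, and what does a typical such set look like?
\end{itemize}
Throughout, ``unitary'' allows a scalar factor. In the $8\times8$ Fourier matrix there are $22$ such sets of four rows, and $16$ of them are complete residue systems modulo $4$. We will see that sets of this simplest kind take over exponentially fast as $d$ grows through the divisors of the length. This happens whatever the factorization of the length, and in any fixed number of dimensions.

Siripuram, Wu and Osgood \cite{SWO} identified these row sets with maximum cliques in the difference graph of an idempotent. They counted them when the length $N$ is a prime power, and observed numerically that $d^{-1}\log(\text{count})$ is almost linear in $\log d$. For other lengths their graphs need not be perfect, and a description of all the row sets runs into Fuglede's conjecture. We show that the counting problem can be solved without such a description.

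\subsection{Sampling sets, tiles, and transversals}

A group $G=\Z_{N_1}\times\dots\times\Z_{N_r}$, where $r\geq1$, is said to have \emph{rank at most $r$}. We write $N=|G|$. The Fourier matrix of $G$ has entries
\[
e(x,y)=\exp\Big(2\pi i\sum_k x_ky_k/N_k\Big),\qquad x,y\in G .
\]
Two sets $I,J\subseteq G$ of size $d$ form a \emph{unitary pair}, and are \emph{partners}, if $(e(i,j))_{i\in I,j\in J}$ is unitary. Equivalently, signals with frequencies in $J$ can be interpolated from their samples on $I$ with an orthogonal basis \cite{SWO}. A set that has a partner is an \emph{orthogonal sampling set}, or a \emph{spectral set}.

A set $I$ \emph{tiles} $G$, with \emph{complement} $B$, if each element of $G$ is uniquely $i+b$ with $i\in I$ and $b\in B$. Fuglede's conjecture \cite{Fuglede}, stated for $G$, says that the spectral sets are exactly the tiles.

We call $I$ a \emph{transversal} if it has exactly one point in each coset of some subgroup $K$. A transversal tiles with complement $K$, and the annihilator of $K$ is a partner for it. Each subgroup of index $d$ has
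\[
V:=(N/d)^d
\]
transversals. We measure our counts against $V$, whether or not $d$ divides $N$. Let $\sigma_d(G)$ be the number of subgroups of index $d$. Let $S_d(G)$ and $T_d(G)$ be the numbers of spectral sets and of tiles of size $d$.

\begin{theorem}\label{thm:main}
Fix $r$. As $d\to\infty$, uniformly over groups $G$ of rank at most $r$, at most $2^{-d/2+o(d)}V$ sets of size $d$ are spectral or tile $G$ without being transversals. Moreover, both $S_d(G)$ and $T_d(G)$ equal
\[
\big(\sigma_d(G)+O(2^{-d/2+o(d)})\big)V .
\]
\end{theorem}

No relation between the sizes of $N$ and $d$ is assumed. If $d\mid N$ there are at least $V$ transversals, so we obtain an almost sure form of Fuglede's conjecture in both directions.

\begin{corollary}\label{cor:fuglede}
Fix $r$. Let $G$ have rank at most $r$, and let $d\mid N$. Among the sets of size $d$ that are spectral or tile $G$, the proportion that do both is at least $1-2^{-d/2+o(d)}$.
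\end{corollary}

For cyclic groups we can give further terms.

\begin{theorem}\label{thm:cyclic}
As $d\to\infty$, uniformly in $N$,
\[
\frac{S_d(\Z_N)}{V}=1_{d\mid N}+1_{2d\mid N}\sum_{k\ge1,\ 2^k\mid d}2^{-d+d/2^k}+O\big(3^{-d/2+o(d)}\big).
\]
At most $3^{-d/2+o(d)}V$ spectral sets of size $d$ fail to tile $\Z_N$.
\end{theorem}

The term $k=1$ shows that the rate $2^{-d/2}$ in Theorem~\ref{thm:main} is sharp. For $d\mid N$ the formula also explains the near linearity seen in \cite{SWO}. For $N=8$ and $d=4$ its explicit terms give $16+4+2=22$.

For spectral sets the rank may grow with $d$.

\begin{theorem}\label{thm:rank}
There are absolute constants $C,c>0$ with the following property. Let $G$ have order $N$ and rank at most $r$, and let $2\le d\le N$. If $d\ge C(\log N)^2$, or if $d\ge C(r\log d)^2$, then at most $e^{-cd}V$ spectral sets of size $d$ are not transversals.
\end{theorem}

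Some such hypothesis is needed. In Section~\ref{sec:rank} we give groups with $d\mid N$ and $d$ of order $\log N$, in which almost all sets of size $d$ are spectral and almost none tile.

Finally we count the submatrices themselves. Write $\tau(n)$ for the number of divisors of $n$, with $\tau(n)=0$ if $n$ is not an integer.

\begin{theorem}\label{thm:pairs}
Fix $\varepsilon>0$. For $N^\varepsilon\le d\le N$ and $N\to\infty$, the number of unitary pairs of size $d$ in $\Z_N$ is
\[
\big(\tau(N/d)+O(e^{-cd/\log N})\big)(N/d)^{d+1},
\]
where $c>0$ is a constant. For all but $O(e^{-cd/\log N})(N/d)^{d+1}$ of these pairs, the submatrix becomes the Fourier matrix of $\Z_d$ after permuting its rows and columns and multiplying them by phases.
\end{theorem}

The proof of Theorem~\ref{thm:main} has two parts. In Section~\ref{sec:zeros} we show that, apart from a negligible family, the sets of size $d$ have only $e^{o(d)}$ different zero-sets. In Section~\ref{sec:cliques} we bound the number of partners, or complements, of one fixed set. Section~\ref{sec:count} combines the two. Sections~\ref{sec:rank} and~\ref{sec:pairs} prove Theorems~\ref{thm:rank} and~\ref{thm:pairs}.

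\subsection{Related work on spectral sets and on counting tiles}

Tao \cite{Tao} found spectral sets that do not tile, and Kolountzakis and Matolcsi \cite{KM} found tiles that are not spectral. Zhang \cite{Zhang} recently gave counterexamples of both kinds in $\Z_{60}\times\Z_{12}$. For $\Z_N$ the conjecture has been proved when $N$ has two prime factors \cite{SW} and when $N$ is square-free \cite{TZ}. In the square-free case Tan and Zhang show that \emph{every} spectral set is a transversal. That statement is already false in $\Z_4$, and Theorem~\ref{thm:main} shows how much of it survives in general.

Typical tiles have been studied in $\Z^r$. Benjamini, Kozma and Tzalik \cite{BKT} used entropy to find the exponential growth rate of the number of tiles in a box. Ghosal, Lim and Tzalik \cite{GLT} showed that almost every tile in an interval has an arithmetic progression as a complement. These counts sum over all sizes and are dominated by dense sets. For each fixed size, \cite{Exact} gives the limiting probability that a subset of a long interval tiles $\Z$, and studies the proportion of tiles with no progression as a complement. It is the closest earlier work to the tiling half of Theorem~\ref{thm:main} for $r=1$. Its value of about $2^{-15}$ for size $30$ agrees with our rate. For spectral sets, we know of no earlier asymptotic count that covers all cyclic groups, or all groups of a fixed higher rank.

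We use three known ideas. Identity \eqref{eq:weak} below is the finite form of the weak tiling of Lev and Matolcsi \cite{LM}. Lemma~\ref{lem:entropy} follows Radhakrishnan's entropy proof of Bregman's theorem \cite{Rad}. Lemma~\ref{lem:anti} uses Odlyzko's observation \cite{Odl} that a subspace of dimension $k$ contains at most $2^k$ vectors of zeros and ones.

\section{Idempotents and the Zero-sets of Typical Index Sets}\label{sec:zeros}

The idempotent of a nonempty set $I\subseteq G$, and its zero-set, are
\[
h_I(x)=\frac1N\sum_{i\in I}e(x,i),\qquad \ZZ(I)=\{x\in G: h_I(x)=0\}.
\]
The \emph{class} of an element of order $s$ is the set of $\varphi(s)$ generators of the cyclic subgroup it generates. The following facts are standard.

\begin{lemma}\label{lem:basic}
The set $\ZZ(I)$ is a union of classes. Two sets with the same size and the same zero-set have the same partners and the same complements.
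\end{lemma}

\begin{IEEEproof}
If $x$ has order $s$ and $(u,s)=1$, then $h_I(ux)$ is a Galois conjugate of $h_I(x)$. By orthogonality of columns, $J$ is a partner of $I$ exactly when $|J|=|I|$ and $(J-J)\setminus\{0\}\subseteq\ZZ(I)$. By the convolution theorem, $B$ is a complement of $I$ exactly when $|I||B|=N$ and $\ZZ(I)\cup\ZZ(B)=G\setminus\{0\}$.
\end{IEEEproof}

We first show that few idempotents vanish on a given large set.

\begin{lemma}\label{lem:anti}
For any nonempty $D\subseteq G$, at most $(225\,d/|D|)^{d/2}\,V$ sets $I$ of size $d$ satisfy $D\subseteq\ZZ(I)$.
\end{lemma}

\begin{IEEEproof}
Since $\binom Nd\le e^dV$, we may assume $|D|\ge d$. Put $v_x=(e(x,y))_{y\in D}\in\C^D$. Then $\|v_x\|^2=|D|$, and for uniform $x\in G$ the matrix $\E\,v_xv_x^*$ is the identity. Projecting onto a subspace $W$ gives
\begin{equation}\label{eq:subspace}
\Pr(v_x\in W)\le \dim W/|D| .
\end{equation}

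Let $q=\lfloor\sqrt{|D|/d}\rfloor$. Fill a $d\times q$ array, one entry at a time, with independent uniform elements of $G$. Call an entry $x$ \emph{dependent} if $v_x$ lies in the span of the vectors of the earlier entries. By \eqref{eq:subspace}, this has conditional probability at most $dq/|D|\le1/q$. So the number $\nu$ of dependent entries satisfies
\[
\E\,2^\nu\le(1+1/q)^{dq}\le e^d .
\]
The vectors of the other entries are linearly independent. A set of entries whose vectors sum to zero is therefore determined by which dependent entries it contains, and there are at most $2^\nu$ such sets.

Now choose one entry at random from each row. This gives independent uniform elements $x_1,\dots,x_d$, and
\[
\Pr(v_{x_1}+\dots+v_{x_d}=0)\le q^{-d}\,\E\,2^\nu\le(e/q)^d .
\]
Each set $I$ in the statement accounts for $d!$ such tuples. So there are at most $(e/q)^dN^d/d!\le(e^2/q)^dV$ of these sets. Finally, $q\ge\frac12\sqrt{|D|/d}$ and $4e^4<225$.
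\end{IEEEproof}

In a group of bounded rank few elements have small order, so zeros usually come in large classes. This makes a typical zero-set cheap to describe.

\begin{lemma}\label{lem:few}
Let $G$ have rank at most $r$.
\begin{enumerate}
\item[(a)] If $d\ge\max(320,16(r+1))$, then at most $d^{-d/2}V$ sets $I$ of size $d$ have an element of order greater than $d^8$ in $\ZZ(I)$.
\item[(b)] For fixed $r$ there is $\delta>0$ such that, for large $d$ and uniformly in $G$, some family of $e^{o(d)}$ subsets of $G$ contains $\ZZ(I)$ for all but $d^{-\delta d}V$ sets $I$ of size $d$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
At most $s^r$ elements have order $s$, so at most $x^{r+1}$ have order at most $x$. We also use the bound $\varphi(s)\ge\sqrt{s/2}$.

(a) For $s>d^8$ we have $225d/\varphi(s)\le s^{-1/4}$. Apply Lemma~\ref{lem:anti} to each class of such an order. The number of sets in question is at most
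\[
V\sum_{s>d^8}s^{r-d/8}\le V\,d^{8+8r-d}\le d^{-d/2}V .
\]

(b) Put $\alpha=1/(4r+4)$ and $t=\lceil d^{1-\alpha/2}\rceil$. Let $\mathfrak Z$ consist of the unions of at most $t$ classes of elements of order at most $d^8$. Then
\[
|\mathfrak Z|\le(d^{8(r+1)}+1)^t=e^{o(d)} .
\]
Suppose that $I$ is not counted in (a) and that $\ZZ(I)\notin\mathfrak Z$. Then $\ZZ(I)$ contains some $D\in\mathfrak Z$ made of exactly $t$ classes. At most $\sqrt d\le t/2$ of these classes have order at most $d^{2\alpha}$. Each of the others has at least $d^\alpha/2$ elements, so $|D|\ge d^{1+\alpha/2}/4$. By Lemma~\ref{lem:anti} there are at most $|\mathfrak Z|(900\,d^{-\alpha/2})^{d/2}V$ such sets $I$. We may take $\delta=\alpha/8$.
\end{IEEEproof}

\section{Difference Graphs and the Number of Maximum Cliques}\label{sec:cliques}

Fix a set $J$ of size $d$. Its \emph{difference graph} \cite{SWO} joins $x,y\in G$ when $h_J(x-y)=0$. The partners of $J$ are the cliques of size $d$ in this graph. Put
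\[
u_x=d^{-1/2}(e(x,j))_{j\in J}\in\C^J,\qquad g(x)=|h_J(x)/h_J(0)|^2 .
\]
The $u_x$ are unit vectors with $|\langle u_x,u_y\rangle|^2=g(x-y)$. Thus the partners of $J$ index the orthonormal bases among these vectors.

Let $M$ be the order of the subgroup generated by $J-J$. We call $m=M/d\ge1$ the \emph{index} of $J$; it is not assumed to be an integer. Let $K$ be the annihilator of that subgroup, and let $H=G/K$, so that $|H|=M$. The vectors $u_x$ and $u_y$ are parallel exactly when $x-y\in K$, and $g$ is a function on $H$.

A partner $I$ of $J$ injects into $H$, and we write $\bar I$ for its image. Each subset of $H$ of size $d$ has
\begin{equation}\label{eq:lifts}
|K|^d=m^{-d}V
\end{equation}
lifts to $G$. Expanding $u_x$ in the basis indexed by $I$, and then summing over $x$, gives
\begin{equation}\label{eq:weak}
\sum_{i\in\bar I}g(x-i)=1\quad(x\in H),\qquad \sum_{x\in H}g(x)=m .
\end{equation}

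\begin{lemma}\label{lem:index}
Let $I$ have a partner of index $m$. If $m=1$, then $I$ is a transversal. Otherwise $m\ge2$. If $m=2$, then $\bar I+y=H\setminus\bar I$ for some $y\in H$.
\end{lemma}

\begin{IEEEproof}
If $m=1$ then $\bar I=H$. If $m>1$, then \eqref{eq:weak} and $g(0)=1$ give a nonzero $y\in H$ with $g(y)>0$. Since $g$ vanishes on the nonzero differences of $\bar I$, the sets $\bar I$ and $\bar I+y$ are disjoint.
\end{IEEEproof}

\subsection{Counting orthogonal bases}

For $n$ unit vectors in $\C^d$, the Cauchy--Binet formula bounds the number of orthonormal bases by $(n/d)^d$. When no two of the vectors are parallel, the square root of this bound holds. We prove a weighted form.

\begin{theorem}\label{thm:bases}
Let $X$ be a finite set of nonzero, pairwise nonparallel vectors in $\C^d$, and put $A=\sum_{x\in X}xx^*$. Let $b(X)$ be the sum of $\prod_{x\in B}\|x\|$ over all orthogonal bases $B\subseteq X$. Then
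\[
b(X)\le\sqrt{\det A}\le\Big(\frac1d\sum_{x\in X}\|x\|^2\Big)^{d/2}.
\]
\end{theorem}

\begin{IEEEproof}
The second inequality is the AM--GM inequality for the eigenvalues of $A$. We prove the first by induction on $d$. If $d=1$, then $X$ has at most one element and the claim is clear. Let $d\ge2$. We may assume that $X$ spans $\C^d$, since otherwise $b(X)=0$.

Write $\vol(Y)^2$ for the Gram determinant of $Y$. For $x\in X$ let $\hat x=x/\|x\|$ and
\[
\Delta_x=\sum_{Y\subseteq X\cap x^\perp,\ |Y|=d-1}\vol(Y)^2 .
\]
By Cauchy--Binet, $\Delta_x$ is the determinant of $\sum_{y\in X\cap x^\perp}yy^*$ acting on $x^\perp$. The induction hypothesis in $x^\perp$ gives
\begin{equation}\label{eq:b1}
d\,b(X)=\sum_{x\in X}\|x\|\,b(X\cap x^\perp)\le\sum_{x\in X}\|x\|\sqrt{\Delta_x}.
\end{equation}

An independent set $Y$ of size $d-1$ is orthogonal to at most one $x\in X$, because no two elements of $X$ are parallel. For that $x$ we have $\vol(Y,y)=\vol(Y)\,|\langle y,\hat x\rangle|$. A second use of Cauchy--Binet gives
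\begin{equation}\label{eq:b2}
d\det A=\sum_{|Y|=d-1}\ \sum_{y\in X}\vol(Y,y)^2\ge\sum_{x\in X}\Delta_x\langle A\hat x,\hat x\rangle .
\end{equation}
Also, $\langle A\hat x,\hat x\rangle\langle A^{-1}\hat x,\hat x\rangle\ge1$, so
\begin{equation}\label{eq:b3}
\sum_{x\in X}\frac{\|x\|^2}{\langle A\hat x,\hat x\rangle}\le\sum_{x\in X}\langle A^{-1}x,x\rangle=\operatorname{tr}(A^{-1}A)=d .
\end{equation}
Apply the Cauchy--Schwarz inequality to \eqref{eq:b1}, using \eqref{eq:b2} and \eqref{eq:b3}. The result is $d^2b(X)^2\le d^2\det A$.
\end{IEEEproof}

\begin{corollary}\label{cor:partners}
A set $J$ of size $d$ and index $m$ has at most $m^{-d/2}V$ partners.
\end{corollary}

\begin{IEEEproof}
Take one vector $u_x$ from each coset of $K$. By Theorem~\ref{thm:bases}, these $md$ vectors contain at most $m^{d/2}$ orthonormal bases. Now use \eqref{eq:lifts}.
\end{IEEEproof}

Equality occurs for every even $d$ and every positive integer $m$. In $\Z_{md}$ take $J=\{0,1\}+2m\Z_{md}$. We obtain a partner by choosing one of the $m$ pairs $\{x,x+md/2\}$ in each residue class modulo $d/2$. The vectors $u_x$ then lie in $d/2$ orthogonal planes, as in Lenz's construction for unit distances.

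\subsection{An entropy bound}

A tiling complement does not come with vectors in $\C^d$. For tiles we use a weaker bound that needs only a covering condition.

\begin{lemma}\label{lem:entropy}
Let $H$ be an abelian group of order $M$. Let $\Sigma\subseteq H$, $0\le\rho\le1$ and $s\ge1$. Let $\mathcal F$ be a family of sets $I\subseteq H$ of size $d$, each satisfying the following conditions:
\begin{itemize}
\item no nonzero difference of $I$ lies in $\Sigma$;
\item the translates $i+\Sigma$, $i\in I$, cover $H$;
\item at most $\rho M$ points lie in fewer than $s$ of these translates.
\end{itemize}
Then
\[
|\mathcal F|\le(M/d)^d\prod_{l=1}^d\big(\rho+(1-\rho)(l/d)^{s-1}\big).
\]
For $s=2$ this is at most $e\,(M/d)^d\big(\frac{1+\rho}2\big)^d$.
\end{lemma}

\begin{IEEEproof}
Choose $I\in\mathcal F$ uniformly, and list it in uniformly random order as $x_1,\dots,x_d$. The entropy of this list is $\log(d!\,|\mathcal F|)$. Given $x_1,\dots,x_k$, the next point lies in
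\[
U_k=H\setminus\bigcup_{a\le k}(x_a+\Sigma).
\]
Its conditional entropy is thus at most $\E\log|U_k|\le\log\E|U_k|$.

Put $w=(d-k)/d$. Given $I$, a point covered by $n$ translates lies in $U_k$ with probability at most $w^n$. Hence
\[
\E|U_k|\le Mw\big(\rho+(1-\rho)w^{s-1}\big).
\]
The product of the values of $w$ over $0\le k<d$ is $d!/d^d$, so the chain rule gives the first bound. For $s=2$ the mean of the $d$ factors is at most $\frac{1+\rho}2(1+\frac1d)$, and AM--GM gives the second.
\end{IEEEproof}

\begin{corollary}\label{cor:complements}
If $B\subseteq G$ has size $N/d$ and is not a coset of a subgroup, then $B$ has at most $e\,2^{-d/2}V$ complements.
\end{corollary}

\begin{IEEEproof}
Let $K'=\{x:B+x=B\}$. Let $\bar B$ be the image of $B$ in $G/K'$, and put $n=|\bar B|\ge2$. Then $|G/K'|=nd$, and $\bar B$ has no nonzero period. Every complement of $B$ is one of the $n^{-d}V$ lifts of a complement $\bar I$ of $\bar B$.

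Suppose $n=2$, say $\bar B=\{b,b+y\}$. Then $\bar I$ alternates along each coset of the subgroup generated by $y$. The order of $y$ is therefore even, and it is not $2$. So there are at most $2^{2d/4}$ choices of $\bar I$, and at most $2^{-d/2}V$ complements.

Suppose $n\ge3$, and take $\Sigma=\bar B-\bar B$. We have $x\in i+\Sigma$ exactly when $x+\bar B$ meets the tile $i+\bar B$. Every translate $x+\bar B$ meets some tile. If it meets only one, it equals that tile, and then $x\in\bar I$. So Lemma~\ref{lem:entropy} applies with $s=2$ and $\rho=1/3$. It gives at most $e(2/3)^dV$ complements, and $2/3<2^{-1/2}$.
\end{IEEEproof}

\section{Counting Orthogonal Sampling Sets and Tiles}\label{sec:count}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Discard the $d^{-\delta d}V$ exceptional sets of Lemma~\ref{lem:few}(b). Sort the other sets of size $d$ into $e^{o(d)}$ families according to their zero-sets. By Lemma~\ref{lem:basic}, a partner of one member of a family is a partner of all its members. So for each fixed $R$, Corollary~\ref{cor:partners} gives
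\begin{equation}\label{eq:R}
\#\{I:\ |I|=d,\ I\text{ has a partner of index at least }R\}\le R^{-d/2}e^{o(d)}V .
\end{equation}
By Lemma~\ref{lem:index}, the case $R=2$ covers all spectral sets that are not transversals.

Next suppose that a family contains a tile that is not a transversal. A complement $B$ of this tile is not a coset, and every member of the family is a complement of $B$. By Corollary~\ref{cor:complements}, the family has at most $e\,2^{-d/2}V$ members. This proves the first assertion.

It remains to count the transversals. By duality, $\sigma_d(G)$ is the number of subgroups of order $d$. Each of these is generated by $r$ elements of order dividing $d$, so $\sigma_d(G)\le d^{r^2}$.

Let $K_1\ne K_2$ be subgroups of index $d$, and put $q=[K_1+K_2:K_1]\ge2$. Each coset of $K_1+K_2$ contains $q$ cosets of $K_1$ and $q$ cosets of $K_2$, and all $q^2$ of their intersections have the same size. A random transversal of $K_1$ is therefore a transversal of $K_2$ with probability
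\[
(q!/q^q)^{d/q}\le2^{-d/2}.
\]
Here equality holds for $q=2$, while for $q\ge3$ AM--GM gives $(q!/q^q)^{1/q}\le2/3$. By inclusion--exclusion there are $(\sigma_d(G)+O(d^{2r^2}2^{-d/2}))V$ transversals. All of them are spectral and tile.
\end{IEEEproof}

\subsection{Further results for $\Z_N$}

\begin{lemma}\label{lem:gap}
If a spectral set in $\Z_N$ has index $m<3$, then $m=1$ or $m=2$.
\end{lemma}

\begin{IEEEproof}
Here $H=\Z_M$. Let $I$ be a partner of the set, and put $P(z)=\sum_{i\in\bar I}z^i$. As in \cite{CM}, we examine the cyclotomic polynomials $\Phi_{p^a}$ for the prime powers $p^a$ dividing $M$.

For a prime $p\mid M$, let $W_a$ be the sum of $g$ over the multiples of $p^a$ in $\Z_M$. Then
\[
3>m=W_0\ge W_1\ge\dots\ge g(0)=1 .
\]
Suppose that $\Phi_{p^a}\nmid P$. By \eqref{eq:weak}, the polynomial $\sum_xg(x)z^x$ vanishes at every primitive $p^a$-th root of unity. Its sum over all $p^a$-th roots of unity is $p^aW_a$, so $W_{a-1}=pW_a$. This is possible only for $p=2$, and for at most one value of $a$.

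All the other $\Phi_{p^a}$ divide $P$. Evaluating at $z=1$ shows that $M$ or $M/2$ divides $d$. Since $M\ge d$, we have $M=d$ or $M=2d$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cyclic}]
By \eqref{eq:R}, at most $3^{-d/2+o(d)}V$ sets have a partner of index at least $3$. The sets with a partner of index $1$ are the complete residue systems modulo $d$. There are $V$ of them if $d\mid N$, and none otherwise. By Lemma~\ref{lem:gap}, only index $2$ remains, and it requires $2d\mid N$.

Assume $2d\mid N$. For $2^k\mid d$ put $y_k=d/2^k$. Let $\mathcal A_k$ be the family of sets $I$ of size $d$ that inject into $\Z_{2d}$ with image satisfying
\[
\bar I+y_k=\Z_{2d}\setminus\bar I .
\]
The element $y$ of Lemma~\ref{lem:index} has even order and may be replaced by any odd multiple. Some odd multiple equals one of the $y_k$. So every set with a partner of index $2$ lies in some $\mathcal A_k$.

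The family $\mathcal A_0$ consists of the complete residue systems. The families are disjoint, because for $k<l$ the element $y_k$ is an even multiple of $y_l$, and hence a period of $\bar I$ for every $I\in\mathcal A_l$. A set $\bar I$ is specified by one of two alternating patterns on each of the $y_k$ cosets of $y_k\Z_{2d}$. Thus $|\mathcal A_k|=2^{y_k}2^{-d}V$.

Every $I\in\mathcal A_k$ tiles, with complement $\{0,y_k\}+2d\Z_N$. To see that it is spectral, take
\[
J=\frac N{2d}\{2^{k+1}a+b:\ 0\le a<y_k,\ 0\le b<2^k\}.
\]
Then
\[
Nh_J(x)=\sum_ae^{2\pi i ax/y_k}\sum_be^{2\pi i bx/2d}.
\]
Let $x$ be a nonzero difference of $\bar I$. The first factor vanishes unless $y_k\mid x$. In that case $x$ is an even multiple of $y_k$, and the second factor vanishes. So $J$ is a partner of $I$. Adding the sizes of the families proves the theorem.
\end{IEEEproof}

Conjecture~1 of \cite{SWO} asserts that the difference graph of a spectral set $J\subseteq\Z_N$ has chromatic number $|J|$. It too holds for almost all sets of a large size dividing $N$.

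\begin{corollary}
Let $d\mid N$. The proportion of spectral sets of size $d$ in $\Z_N$ whose difference graph has chromatic number $d$ tends to $1$ as $d\to\infty$, uniformly in $N$.
\end{corollary}

\begin{IEEEproof}
A partner is a clique, so at least $d$ colors are needed. Every $x$ with $0<x<N/d$ has order greater than $d$. If $\ZZ(J)$ has no element of such an order, the $d$ blocks of $N/d$ consecutive residues give a proper coloring.

By Theorem~\ref{thm:main} and Lemma~\ref{lem:few}(a), it now suffices to prove the following. Let $J$ be a random complete residue system modulo $d$. Let $\zeta$ be a primitive $s$-th root of unity, where $s\mid N$ and $d<s\le d^8$. Then $\sum_{j\in J}\zeta^j=0$ with probability $o(d^{-8})$.

Write $J=\{j_a+d\epsilon_a:0\le a<d\}$, where $j_a$ is uniform in the residue class of $a$, $\epsilon_a$ is a fair bit, and all choices are independent. Since $\zeta^d\ne1$, the probability given the $j_a$ is at most $2^{-\ell}$, where $\ell$ is the rank of the numbers $\zeta^{j_a}$ over $\mathbb Q$.

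Let $n$ be the number of distinct residues $j_a$ modulo $s$. Apply \eqref{eq:subspace} in $\Z_s$, with $D$ the set of units. A rational relation among the $\zeta^{j_a}$ also holds among the corresponding vectors $v_{j_a}$, so
\[
\ell\ge n\varphi(s)/s\ge n/(1+\log_2s).
\]
We always have $n\ge(d,s)$. If $(d,s)\le d^{1/4}$, each $j_a$ is uniform on at least $d^{3/4}$ residues modulo $s$. In either case $\Pr(n<d^{1/4})\le s^{d^{1/4}}d^{-d/2}$. Outside this event $\ell\ge d^{1/5}$ for large $d$, which gives the required bound.
\end{IEEEproof}

\section{Groups of Large Rank}\label{sec:rank}

A variant of Tao's example \cite{Tao} shows that the rank cannot be ignored. Let $d=3\cdot2^k$ with $k\ge2$, and let $G=\Z_2^{2d}\times\Z_3$, so that $d\mid N$. As $k\to\infty$, almost every set of size $d$ projects to $d$ linearly independent vectors of $\Z_2^{2d}$. On such a set every sign pattern is the restriction of a character. A real Hadamard matrix of order $d$ exists, so the set is spectral.

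On the other hand, a complement of a tile of size $d$ has size prime to $3$. Its idempotent cannot vanish at an element of order $3$, so the idempotent of the tile must vanish there. The tile is then exactly equidistributed in the last coordinate. Only a proportion $O(1/d)$ of the sets of size $d$ have this property.

In large rank we cannot list the typical zero-sets. We record a small subset of the partner instead, and we need the following stability lemma.

\begin{lemma}\label{lem:stable}
Let $I$ have a partner of index $m$, with $H$, $M$ and $g$ as in Section~\ref{sec:cliques}. Suppose that $I$ is not a transversal. Then there is a set $\Sigma\subseteq H$ of size at most $m\log M+3$ such that $\bar I$ satisfies the conditions of Lemma~\ref{lem:entropy} with $s=2$ and $\rho=1-1/(16m^3)$.
\end{lemma}

\begin{IEEEproof}
Put $\beta=\sum_{x\in H}g(x)(1-g(x))$. We first show that $\beta\ge1/16$. Suppose not, and let $B=\{x:g(x)>1/2\}$. The sum of $g$ outside $B$ is at most $2\beta<1$. By \eqref{eq:weak}, each $x\in H$ then lies in exactly one translate $i+B$ with $i\in\bar I$.

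On $B$ we have $1-g\le2\beta<1/8$. The quantity $\sqrt{1-g(x-y)}$ satisfies the triangle inequality, being $2^{-1/2}$ times the Frobenius distance between $u_xu_x^*$ and $u_yu_y^*$. So $x,y\in B$ implies $1-g(x-y)<1/2$, that is, $x-y\in B$. Hence $B$ is a subgroup, and $I$ is a transversal of its preimage in $G$. This is a contradiction.

Now square the first identity in \eqref{eq:weak} and sum over $x$:
\[
M=\sum_{y,y'\in H}g(y)g(y')\,\big|(\bar I+y)\cap(\bar I+y')\big| .
\]
The terms with $y=y'$ contribute $M-d\beta$, and the weights $g(y)g(y')$ sum to $m^2$. So there are distinct $y,y'$ in the support of $g$ with
\[
\big|(\bar I+y)\cap(\bar I+y')\big|\ge d\beta/m^2\ge M/(16m^3).
\]
If $\Sigma$ contains $y$ and $y'$, each point of this intersection lies in at least two translates $i+\Sigma$.

Draw $\lfloor m\log M\rfloor+1$ further points $z$ independently from the distribution $g/m$. By \eqref{eq:weak}, a given $x$ lies in $\bar I+z$ with probability $1/m$. It lies in none of these sets with probability less than $1/M$, so for some outcome they cover $H$. Let $\Sigma$ consist of these points together with $y$ and $y'$. It lies in the support of $g$, so it contains no nonzero difference of $\bar I$.
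\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rank}]
Taking $C$ large makes $d$ large. Under the first hypothesis put $\Omega=G$. Under the second, let $\Omega$ be the set of elements of order at most $d^8$, and discard the sets counted in Lemma~\ref{lem:few}(a). In both cases
\[
\log|\Omega|\le16\sqrt{d/C}.
\]
For each remaining spectral set $I$ that is not a transversal, choose a partner $J$ containing $0$. Since $J\setminus\{0\}\subseteq\ZZ(I)$, we have $J\subseteq\Omega$.

Let $\kappa=3600$. We build a set $Q\subseteq J$, starting from $\{0\}$. As long as $|Q-Q|\le\kappa d$, we look for $j\in J$ such that at least half of $j-Q$ lies outside $Q-Q$, and add it to $Q$. We stop when $|Q-Q|>\kappa d$ or when there is no such $j$. When $Q$ has $l$ elements, $|Q-Q|\ge l(l-1)/4$. So the final set has at most $2+2\sqrt{\kappa d}$ elements. For $C$ large, there are at most $2^d$ possibilities for $Q$.

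Put $R=(8e\kappa)^2$. There are three cases.

\emph{Case 1: $|Q-Q|>\kappa d$.} The zero-set of $I$ contains $(Q-Q)\setminus\{0\}$. By Lemma~\ref{lem:anti}, this case accounts for at most $2^d4^{-d}V$ sets $I$.

\emph{Case 2: $|Q-Q|\le\kappa d$ and $J$ has index at least $R$.} Let $Y$ be the set of $x\in G$ for which more than half of $x-Q$ lies in $Q-Q$. Then $J\subseteq Y$, since the construction stopped. Counting the pairs $(x,a)\in Y\times Q$ with $x-a\in Q-Q$ gives $|Y|\le2\kappa d$. So there are at most $2^d(2e\kappa)^d$ possibilities for $J$. By Corollary~\ref{cor:partners}, this case accounts for at most $(4e\kappa)^dR^{-d/2}V=2^{-d}V$ sets $I$.

\emph{Case 3: $J$ has index less than $R$.} The subgroup generated by $J-J$ is generated by at most $\log_2(Rd)$ elements of $\Omega$. So there are $e^{o(d)}$ choices of $K$. For each of them there are at most $(Rd)^{R\log(Rd)+3}=e^{o(d)}$ choices of the set $\Sigma$ in Lemma~\ref{lem:stable}. By Lemma~\ref{lem:entropy} and \eqref{eq:lifts}, this case accounts for at most
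\[
e^{o(d)}\Big(1-\frac1{32R^3}\Big)^dV
\]
sets $I$.

Since $R$ is an absolute constant, the theorem follows.
\end{IEEEproof}

\section{Counting Unitary Submatrices}\label{sec:pairs}

Call a unitary pair in $\Z_L$ \emph{primitive} if the differences of each of its two sets generate $\Z_L$. Both sets then have index $m=L/d$. Using Corollary~\ref{cor:partners} on each side gives a bound of about $m^d$ for the number of primitive pairs. Theorem~\ref{thm:pairs} needs a saving over this bound.

\begin{lemma}\label{lem:primitive}
Let $m=L/d>1$, and define $\eta>0$ by $\eta^{-2}=1+10\log(10m)$. The number of primitive pairs of size $d$ in $\Z_L$ is at most $5L\,2^{\tau(L)}e^{-\eta^2d/32}m^d$.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:index} we may assume $m\ge2$. There are at most $2^{\tau(L)}$ zero-sets in $\Z_L$. By Lemma~\ref{lem:basic}, we can fix at most $2^{\tau(L)}$ sets $I_0$ of index $m$ such that every $J$ occurring in a primitive pair is a partner of one of them. In particular, there are at most $2^{\tau(L)}m^{d/2}$ such sets $J$. Call $J$ \emph{biased} if $|\sum_{j\in J}e(x,j)|\ge\eta d$ for some $x\ne0$.

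\emph{Case 1: $J$ is biased.} For some $x\ne0$ and some fourth root of unity $\zeta$, the function $f(j)=\operatorname{Re}(\zeta e(x,j))$ satisfies $\sum_{j\in J}f(j)\ge\eta d/2$. There are at most $4L$ choices of $f$, and each sums to zero over $\Z_L$.

Fix $f$ and $I_0$. The vectors $(e(i,j))_{i\in I_0}$, for $j\in\Z_L$, are pairwise nonparallel. Rescale them to have squared lengths $1+\eta f(j)/4$. These squared lengths sum to $L$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, the product of the lengths over $J$ is at least $e^{\eta^2d/32}$. By Theorem~\ref{thm:bases}, there are at most $e^{-\eta^2d/32}m^{d/2}$ such partners $J$ of $I_0$. Each has at most $m^{d/2}$ partners of its own. This case gives at most $4L\,2^{\tau(L)}e^{-\eta^2d/32}m^d$ pairs.

\emph{Case 2: $J$ is not biased.} Then $g(x)<\eta^2$ for $x\ne0$. Let $\Sigma$ be the support of $g$, and let $I$ be a partner of $J$. By \eqref{eq:weak}, each point outside $I$ lies in more than $\eta^{-2}$ translates $i+\Sigma$. Apply Lemma~\ref{lem:entropy} with $\rho=1/m$ and $s=\eta^{-2}$. The factors with $l\le0.9d$ are at most $1.1/m$, and the others are at most $1$. Since $1.1<2^{0.15}$, the set $J$ has at most
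\[
m^d(1.1/m)^{0.9d-1}\le m^{1+d/4}
\]
partners. This case gives at most $2^{\tau(L)}m^{1+3d/4}\le L\,2^{\tau(L)}2^{-d/4}m^d$ pairs.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:pairs}]
Let $(I,J)$ be a unitary pair in $\Z_N$. Suppose that $I-I$ generates $a_0\Z_N$ and $J-J$ generates $b\Z_N$, where $a_0$ and $b$ divide $N$. Put $a=(a_0,N/b)$ and $L=N/(ab)$. We can write
\[
I=i_0+aI',\qquad J=j_0+bJ',
\]
with $0\le i_0<a$, $0\le j_0<b$, $I'\subseteq\Z_{bL}$ and $J'\subseteq\Z_{aL}$. Up to row and column phases, the submatrix is $(e^{2\pi i\,xy/L})_{x\in I',y\in J'}$. So $I'$ and $J'$ reduce modulo $L$ to a unitary pair of size $d$. This pair is primitive, because $a_0/a$ is coprime to $L$. For given $a$ and $b$, each primitive pair in $\Z_L$ has $ab\cdot b^da^d=(N/L)^{d+1}$ lifts of this form.

There are at most $\tau(N)^2$ choices of $(a,b)$. By Lemma~\ref{lem:primitive}, the number of pairs with $L>d$ is at most
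\[
5N\tau(N)^2\,2^{\tau(N)}e^{-c'd/\log N}(N/d)^{d+1},
\]
for an absolute constant $c'>0$. Since $\tau(N)=N^{o(1)}$ and $d\ge N^\varepsilon$, this is within the stated error.

If $L=d$, the primitive pair is $(\Z_d,\Z_d)$, and the submatrix is the Fourier matrix of $\Z_d$ up to permutations and phases. This requires $d\mid N$. Each divisor $a$ of $N/d$ then gives a family $\mathcal P_a$ of exactly $(N/d)^{d+1}$ lifts, all of which are unitary pairs.

It remains to bound the overlap of $\mathcal P_a$ and $\mathcal P_{a'}$ for $a\ne a'$. By symmetry we may assume $a'\nmid a$. For a pair in both families, $I'$ is constant modulo a prime $q$ dividing $\operatorname{lcm}(a,a')/a$, and this prime divides $b$. Since $I'$ is a complete residue system modulo $d$, this is impossible if $q\mid d$. If $q\nmid d$, it happens for a proportion $q^{1-d}$ of $\mathcal P_a$. The overlaps therefore total at most $\tau(N)^22^{1-d}(N/d)^{d+1}$, which is again within the error.
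\end{IEEEproof}

\section{Conclusion and open problems}

In a group of bounded rank, at every large size dividing the order, the orthogonal sampling sets and the tiles are almost the same family, and almost all of them are transversals. The proof uses no classification of either kind of set and no information about the factorization of $N$.

These are counting results. They do not decide Fuglede's conjecture for $\Z_N$, and they do not exclude spectral sets whose size fails to divide $N$. They leave three questions.

\begin{enumerate}
\item Where is the threshold in Theorem~\ref{thm:rank}? The conclusion holds for $d\ge C\log^2N$, and it can fail for $d$ of order $\log N$.
\item Does Theorem~\ref{thm:rank} hold for tiles? Our proof uses a small subset of a partner, and we have no substitute for this in a tiling.
\item Does the leading term in Theorem~\ref{thm:pairs} remain correct for $d\mid N$ as $d\to\infty$, uniformly in $N$?
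\end{enumerate}

\begin{thebibliography}{99}
\bibitem{SWO} A. Siripuram, W. Wu, and B. Osgood, ``Discrete sampling: A graph theoretic approach to orthogonal interpolation,'' arXiv:1411.7086.
\bibitem{Fuglede} B. Fuglede, ``Commuting self-adjoint partial differential operators and a group theoretic problem,'' \emph{J. Funct. Anal.}, vol.~16, pp.~101--121, 1974.
\bibitem{Tao} T. Tao, ``Fuglede's conjecture is false in 5 and higher dimensions,'' \emph{Math. Res. Lett.}, vol.~11, pp.~251--258, 2004.
\bibitem{KM} M. N. Kolountzakis and M. Matolcsi, ``Tiles with no spectra,'' \emph{Forum Math.}, vol.~18, pp.~519--528, 2006.
\bibitem{Zhang} T. Zhang, ``Both directions of Fuglede's conjecture fail in dimension two,'' arXiv:2607.15632, 2026.
\bibitem{SW} Z.-J. Song and W.-J. Wang, ``Fuglede's conjecture holds on $\Z_{p^aq^b}$,'' arXiv:2611.38476, 2026.
\bibitem{TZ} H. Tan and Y. Zhang, ``Fuglede's conjecture for cyclic groups of square-free order,'' arXiv:2610.02218, 2026.
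\bibitem{BKT} I. Benjamini, G. Kozma, and E. Tzalik, ``The number of tiles of $\Z^d$,'' arXiv:2303.07956.
\bibitem{GLT} A. Ghosal, J. Lim, and E. Tzalik, ``On the number of tiles in $[n]^d$,'' arXiv:2611.05321, 2026.
\bibitem{Exact} ``Exact tiling probabilities for arbitrary cardinalities,'' arXiv:2612.30438, 2026.
\bibitem{LM} N. Lev and M. Matolcsi, ``The Fuglede conjecture for convex domains is true in all dimensions,'' \emph{Acta Math.}, vol.~228, pp.~385--420, 2022.
\bibitem{Rad} J. Radhakrishnan, ``An entropy proof of Bregman's theorem,'' \emph{J. Combin. Theory Ser. A}, vol.~77, pp.~161--164, 1997.
\bibitem{Odl} A. M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{J. Combin. Theory Ser. A}, vol.~47, pp.~124--133, 1988.
\bibitem{CM} E. M. Coven and A. Meyerowitz, ``Tiling the integers with translates of one finite set,'' \emph{J. Algebra}, vol.~212, pp.~161--174, 1999.
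\end{thebibliography}

\end{document}
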